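# Submodularity and integer convexity: a complexity classification for piecewise polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let Γ be a fixed finite family of continuous functions, each of which is a rational polynomial on every chamber of a finite rational hyperplane arrangement. We consider minimizing, over a bounded discrete rectangle in $\mathbf Z^n$, a linear function plus a positive combination of translated and dilated members of Γ, with all data written in binary.

We determine the complexity of this problem for every such Γ. It is solvable in polynomial time if Γ is submodular and satisfies one of three explicit conditions on its second derivatives, and it is NP-hard otherwise.

When the members of Γ are convex and P ≠ NP, the problem is polynomial exactly when they are submodular and integrally convex on every mesh. For such costs the sufficient conditions of Favati and Tardella are therefore also necessary.

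The positive part rests on an oracle result. An integer-valued submodular function can be minimized in polynomial time if it can be minimized on a hereditary family of rectangles that contains all but polynomially many steps of every monotone chain.

**Key words:** Integer convexity, submodularity, nonlinear integer programming, valued constraint satisfaction, computational complexity.

## 1. Introduction and notations

Favati and Tardella [5] proved that a function which is both submodular and integrally convex can be minimized in polynomial time over a bounded rectangle of $\mathbf Z^n$. These functions were later identified with the L♮-convex functions of discrete convex analysis (see refs. [6,14]). They include the quadratic functions of Picard and Ratliff [15], and they are closed under addition, so that large programs can be assembled from simple terms. It is natural to ask which other terms could be used in this way.

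Over a fixed finite domain the answer is known [3,17]. However, convexity plays no role there, because every submodular function on a product of short chains is easy to minimize. Over infinite domains, the closest results we know concern piecewise linear homogeneous costs on $\mathbf Q$ [1] and feasibility problems on $\mathbf Z$ [2]. A theorem of Lagarias [12] (see also [10]) shows that integer programming with monotone inequalities in two variables is NP-hard, so submodularity alone is not enough. In that reduction the ratios of the coefficients are part of the input, and it does not settle the case of a fixed cost such as $(x-2y)^2$ or $\max(x,2y)$.

In this paper we answer the question for every finite family of continuous piecewise polynomial costs with rational polyhedral pieces, when terms may be weighted, translated and dilated and linear terms are free (Theorem 2.1). Unless P = NP, there are exactly three polynomial cases. All three are submodular. On the pieces cut out by finitely many hyperplanes with nonnegative normals, the costs are respectively integrally convex, concave in each variable, or separable. The first case properly contains the piecewise polynomial costs covered by [5], and it allows local minima that are not global.

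Furthermore, every remaining submodular family is NP-hard, including the two examples above. Under the exponential time hypothesis (ETH), its running time cannot be made subpolynomial in the side length of the rectangle.

We shall use the following notations. For $x\le y$ in $\mathbf Z^n$, the *discrete rectangle* $[x,y]$ is the set of integer points between $x$ and $y$. We write $\vee,\wedge$ for the componentwise maximum and minimum, $e_i$ for the unit vectors, and $t_+=\max(t,0)$. A function is *submodular* iff $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y$. A function on a discrete rectangle is *integrally convex* iff its convex envelopes on the unit cubes together form a convex function.

We rely on two known facts. In both, $f$ is given by an evaluation oracle and has integer values with $|f|\le M$.

**(F1)** A submodular function on a product of finite chains can be minimized in time polynomial in $\log M$ and in the sum of the lengths of the chains [7,16].

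**(F2)** A function on a discrete rectangle is submodular and integrally convex iff

$$f(\lfloor (x+y)/2\rfloor)+f(\lceil (x+y)/2\rceil)\le f(x)+f(y)\qquad\text{for all }x,y. \tag{1}$$

If the sides have length at most $K$, such a function can be minimized in time polynomial in $n$, $\log K$ and $\log M$ [5,6,14].

## 2. Piecewise polynomial costs and their classification

**Definition 2.1**

A *spline* is a continuous function $\varphi:\mathbf R^k\to\mathbf R$, together with finitely many rational hyperplanes, such that $\varphi$ coincides with a rational polynomial on each chamber of their arrangement.

Let Γ be a finite set of splines. An instance of the problem NIP(Γ) is

$$\min\Big\{F(x)=d^Tx+\sum_{j} w_j\,\varphi_j(\lambda_jx_{S_j}+p_j)\ :\ x\in X=[a,b]\Big\}. \tag{2}$$

Here $\varphi_j\in\Gamma$, and $S_j$ is a tuple of indices in which repetitions are allowed. The numbers $w_j,\lambda_j$ are positive rationals, $d,p_j$ are rational vectors, and $a,b\in\mathbf Z^n$. All data are in binary. We put $K=\max_i(b_i-a_i)$.

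A variable is fixed by taking $a_i=b_i$, and additive constants in $F$ are ignored. Since Γ is fixed, the values of $F$ on $X$ have polynomial length and a common denominator of polynomial length.

A point is *regular* for $\varphi$ if it lies on none of its hyperplanes. Suppose instead that $q$ lies on exactly one of them, with normal $\nu$. Let $P^-$ and $P^+$ be the polynomials on the negative and positive sides near $q$. They agree on the hyperplane, so

$$\nabla P^+(q)-\nabla P^-(q)=\sigma\nu$$

for some $\sigma$. We call $q$ a *convex crease* if $\sigma>0$ and a *concave crease* if $\sigma<0$.

At a regular point $q$ with Hessian $H$, and at a crease $q$, we have respectively

$$2\tau^{-2}\big[\varphi(q+\tau y)-\varphi(q)-\tau\nabla\varphi(q)^Ty\big]=y^THy+O(\tau\|y\|^3), \tag{3}$$

$$\tau^{-1}\big[\varphi(q+\tau y)-\varphi(q)-\tau\nabla P^-(q)^Ty\big]=\sigma(\nu^Ty)_++O(\tau\|y\|^2). \tag{4}$$

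These hold for $\tau>0$ whenever $\tau\|y\|$ is below a positive constant. We call $y^THy$ and $\sigma(\nu^Ty)_+$ the *local models* of $\varphi$ at $q$.

**Lemma 2.1**

Let $\varphi$ be a submodular spline. Then its Hessians have nonpositive off-diagonal entries. The nonzero entries of the normal at a concave crease all have the same sign. The normal at a convex crease is either a multiple of a unit vector or of the form $\alpha e_i-\beta e_j$ with $i\ne j$ and $\alpha,\beta>0$.

Proof:

By (3) and (4) the local models are submodular. This forces $H_{ij}\le0$ and $\sigma\nu_i\nu_j\le0$ for $i\ne j$, and the assertions follow. ∎

A convex crease of the second kind is called *oblique*. It is *balanced* if $\alpha=\beta$.

**Definition 2.2**

For a family Γ of submodular splines we consider three conditions. Each refers to all members of Γ, at all their regular points and creases.

- **(L)** Every Hessian has nonnegative row sums, and every oblique crease is balanced.
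- **(V)** Every Hessian has nonpositive diagonal entries, and there is no oblique crease.
- **(S)** Every Hessian is diagonal, and there is no oblique crease.

None of these conditions restricts the concave creases.

**Theorem 2.1**

Let Γ be a finite set of splines.

(i) If some member of Γ is not submodular, then NIP(Γ) is NP-hard, even for $K=1$.

(ii) If all members are submodular and Γ satisfies (L), (V) or (S), then NIP(Γ) can be solved in polynomial time.

(iii) In all other cases NIP(Γ) is NP-hard. It can be solved in time polynomial in $K$ and in the input length $\ell$. Unless ETH fails, it cannot be solved in time $K^{o(1)}\ell^{O(1)}$.

Part (ii) is proved in section 4, and parts (i) and (iii) in section 6.

**Example 2.1**

The family $\{(x-y)^2,\ \min(1,|x|),\ \min(0,\max(x,y)+z)\}$ satisfies (L). The family $\{-xy,\ |x|\}$ satisfies (V), and $\{x^3,\ -|x+y|\}$ satisfies (S).

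Each of the families $\{\max(x,2y)\}$, $\{x^2-3xy+100y^2\}$ and $\{\max(x,y),\,-x^2\}$ falls under (iii).

## 3. Minimizing a submodular function piece by piece: a polynomial algorithm

In this section $X=[0,b]\subset\mathbf Z^n$, with $b_i<2^L$ and $L\ge1$. The function $f:X\to\mathbf Z$ is any submodular function with $|f|\le M$.

We are given a family of subrectangles of $X$, called *easy*. The other subrectangles are called *hard*. We assume:

**(A1)** Single points are easy, and subrectangles of easy rectangles are easy.

**(A2)** For every chain $x^0\le x^1\le\dots\le x^N$ in $X$, at most $m$ of the rectangles $[x^{k-1},x^k]$ are hard. Here $m\geq1$ is given.

**(A3)** An oracle decides whether a rectangle is easy and, if it is, returns a minimum point of $f$ on it together with its value.

**Theorem 3.1**

Under (A1)–(A3), a minimum point of $f$ on $X$ can be found with a number of operations and oracle calls polynomial in $n$, $m$, $L$ and $\log M$.

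Suppose first that the easy rectangles are the cells of a given grid. Then the theorem follows from (F1) and from Topkis' observation [18] that partial minimization preserves submodularity. That device is used, for instance, in [9,19]. The difficulty in general is that the pieces are separated by slanted surfaces, so that no small grid is adapted to them.

Fix a minimum point $x^*$, which is used only in the analysis, and put $f^*=f(x^*)$. The *excess* of a point is $e(x)=f(x)-f^*\ge0$.

Let $C=(c^1\le\dots\le c^N)$ be a chain in $X$, possibly empty or with repetitions. Give $c^0$ all coordinates $-\infty$ and $c^{N+1}$ all coordinates $+\infty$. For $k=1,\dots,N+1$ define

$$B_k=\{x\in X:c^{k-1}\le x\le c^k\},\qquad \pi_k(x)=(x\vee c^{k-1})\wedge c^k .$$

We call $B_k$ a *step* of $C$. By (A2), at most $m$ steps are hard. The *$i$-gap* of this step is the set of integers $t\in[0,b_i]$ with $c_i^{k-1}<t<c_i^k$. A point $x$ is *admissible* for $C$ if no $x_i$ lies in the $i$-gap of a hard step.

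To *insert* $x$ into $C$ is to form the chain

$$C+x=(\pi_1(x),\dots,\pi_{N+1}(x)).$$

In each coordinate this inserts $x_i$ into a sorted list. The *cost* of the insertion is

$$f_C(x)=\sum_{k=1}^{N+1}f(\pi_k(x))-\sum_{k=1}^Nf(c^k).$$

Writing $e(C)=\sum_k e(c^k)$, we have

$$e(C+x)=e(C)+f_C(x)-f^*. \tag{5}$$

The first lemma is the classical uncrossing inequality behind the Lovász extension [13].

**Lemma 3.1**

We have $f_C(x)\le f(x)$. In particular, $e(C+x)\le e(C)+e(x)$.

Proof:

Put $y^k=x\vee c^k$. Submodularity gives

$$f(y^{k-1})+f(c^k)\ge f(\pi_k(x))+f(y^k),\qquad k=1,\dots,N.$$

Add these inequalities, and note that $y^0=x$ and $y^N=\pi_{N+1}(x)$. ∎

**Lemma 3.2**

Given $C$, an index $i$ and an interval $J$, we can minimize $f_C$ over the admissible points with $x_i\in J$, or find that there are none, in time polynomial in $n$, $N$, $L$ and $\log M$.

Proof:

Partition the admissible values of each coordinate $j$ into the single values $c_j^k$ and the nonempty $j$-gaps of easy steps. For $j=i$, intersect these parts with $J$ and discard the empty ones. A *cell* is a product of parts. The cells form a product of $n$ chains, each with at most $2N+1$ elements.

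Each $\pi_k$ preserves $\vee$ and $\wedge$, so $f_C$ is submodular. The join of two points lies in the join of their cells, and likewise for the meet. Hence $h(Z)=\min_{x\in Z}f_C(x)$ is a submodular function of the cell $Z$.

On a cell $Z$, the point $\pi_k(x)$ depends only on those coordinates whose part lies in a gap of $B_k$. These sets of coordinates are disjoint for different $k$. Therefore

$$h(Z)=\sum_{k=1}^{N+1}\ \min_{\pi_k(Z)}f-\sum_{k=1}^N f(c^k).$$

The set $\pi_k(Z)$ is a subrectangle of $B_k$, and it is a single point if $B_k$ is hard. Thus it is always easy. We can therefore evaluate $h$, with a minimizing point, by (A3), and minimize it by (F1). ∎

**Definition 3.1**

A *$\delta$-guide* is a procedure whose input is an index $i$ and a nonempty interval $J\subset[0,b_i]$. It returns a point $y\in X$ with $y_i\in J$, and this point satisfies $e(y)\le\delta$ whenever $x_i^*\in J$.

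A *dyadic interval* is a set $\{s2^h,\dots,(s+1)2^h-1\}$ with $0\le h\le L$. Any interval in $[0,2^L-1]$ is the union of at most $2L$ maximal dyadic subintervals.

Given a $\delta$-guide, let $u$ be the value of $f$ at its answer to $(1,[0,b_1])$. Then $f^*\le u\le f^*+\delta$. To *probe* a chain in coordinate $i$, we call the guide on $(i,J)$ for every maximal dyadic subinterval $J$ of the $i$-gap of every hard step. We keep the answers whose value is at most $u+\delta$. A probe thus returns at most $2mL$ points, each of excess at most $2\delta$.

For a list $P$ of points, let $C(P)$ be the chain obtained by inserting them successively into the empty chain. Let $\ell_i(P)$ be the number of dyadic intervals in $[0,b_i]$ that contain $x_i^*$ but contain no $y_i$ with $y\in P$. Then $0\le\ell_i(P)\le L+1$, and $\ell_i(P)$ cannot increase when $P$ grows.

**Lemma 3.3**

Let $C$ arise from $C(P)$ by zero or more insertions. Suppose that $x_i^*$ lies in the $i$-gap of a hard step of $C$. Then adding to $P$ the result of probing $C$ in coordinate $i$ strictly decreases $\ell_i(P)$.

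Proof:

Let $J$ be the maximal dyadic subinterval of that gap containing $x_i^*$. It contains no $i$-th coordinate of a point of $C$, hence none of a point of $P$. The answer to $(i,J)$ has value at most $f^*+\delta\le u+\delta$, so it is kept. ∎

The next lemma improves a guide at the price of many calls to it. The one after it removes these calls, with a bounded loss of accuracy.

**Lemma 3.4**

From a $\Delta$-guide and a positive integer $r$ we can construct a $(\Delta/r)$-guide. Each of its answers needs a number of operations and calls polynomial in $n,m,L,r$ and $\log M$.

Proof:

Let $(i,J)$ be the input. Put $R=n(L+1)+1$ and $T=4nmLRr$. Start with $P$ empty, and perform the following round $R$ times.

*Step 1.* Set $C_0=C(P)$.

*Step 2.* For $s=1,\dots,T$, use Lemma 3.2 to find a point $x^s$ of least cost among the points admissible for $C_{s-1}$ with $i$-th coordinate in $J$. Call its cost $\gamma_s$, and set $C_s=C_{s-1}+x^s$. If there is no such point, set $\gamma_s=+\infty$ and go to Step 4.

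*Step 3.* Record the points of $C_T$ whose $i$-th coordinate lies in $J$.

*Step 4.* Choose $s$ with $\gamma_s$ largest. Probe $C_{s-1}$ in all $n$ coordinates with the $\Delta$-guide, and add the results to $P$.

Return the best recorded point. If there is none, return any point with $i$-th coordinate in $J$.

Suppose that $x_i^*\in J$. Consider a round in which the largest $\gamma_s$ exceeds $f^*$. Since $f_{C_{s-1}}(x^*)\le f^*$ by Lemma 3.1, the point $x^*$ is not admissible for $C_{s-1}$. By Lemma 3.3, $\sum_j\ell_j(P)$ decreases in this round. This can happen at most $R-1$ times.

Hence in some round all $\gamma_s$ are at most $f^*$. In that round, (5) and Lemma 3.1 give

$$e(C_T)\le e(C_0)\le 2\Delta|P|\le4nmLR\Delta .$$

At least $T$ points of $C_T$, counted with multiplicity, have their $i$-th coordinate in $J$. One of them has excess at most $4nmLR\Delta/T=\Delta/r$. ∎

**Lemma 3.5**

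From a $\delta$-guide we can construct a $4mL(L+1)\delta$-guide that makes no calls to the original guide. The construction, and each answer of the new guide, need a number of operations and oracle calls polynomial in $n,m,L$ and $\log M$. The construction makes a number of calls to the $\delta$-guide polynomial in $n,m,L$.

Proof:

We build a table of easy rectangles. For each $i$, start with $P$ empty and repeat the following $L+2$ times. Put the easy steps and the single points of $C=C(P)$ into the table. Then probe $C$ in coordinate $i$ and add the results to $P$.

Each of these chains has at most $2mL(L+1)$ points. By Lemma 3.1 it satisfies $e(C)\le\delta'$, where $\delta'=4mL(L+1)\delta$.

By Lemma 3.3, for at least one of these chains $x_i^*$ does not lie in the $i$-gap of a hard step. If $x_i^*$ is the $i$-th coordinate of a point of that chain, call this point $y$. Otherwise $x_i^*$ lies in the $i$-gap of an easy step $B_k$, and we put $y=\pi_k(x^*)$. In the latter case

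$$e(y)\le e(C+x^*)\le e(C).$$

In both cases $y$ lies in a rectangle of the table, $y_i=x_i^*$, and $e(y)\le\delta'$.

On input $(i,J)$, the new guide minimizes $f$ over $\{x\in B:x_i\in J\}$ for each $B$ in the table, and returns the best point found. If all these sets are empty, it returns any point with $i$-th coordinate in $J$. This is a $\delta'$-guide. ∎

Proof of Theorem 3.1:

Returning an arbitrary point with $i$-th coordinate in $J$ gives a $2M$-guide. Given a $\Delta$-guide, apply Lemma 3.4 with $r=8mL(L+1)$, and then Lemma 3.5. The result is a $(\Delta/2)$-guide that consults only its own table, whose size is bounded independently of $\Delta$. Thus every such phase takes polynomial time.

After $O(1+\log M)$ phases we have $\Delta<1$. Since $f$ is integer-valued, the answer to $(1,[0,b_1])$ is then a minimum point. ∎

**Corollary 3.1.1**

Let $f:X\to\mathbf Z$ be submodular, and let $\rho:X\to\{0,\dots,m\}$ be nondecreasing. Suppose that both are given by evaluation oracles, and that $f$ is integrally convex on every rectangle on which $\rho$ is constant. Then $f$ can be minimized in time polynomial in $n,m,L$ and $\log M$.

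Proof:

Call $[x,y]$ easy if $\rho(x)=\rho(y)$, and use (F2) for (A3). ∎

When $\rho$ is constant, this is the polynomiality result of [5].

## 4. The polynomial cases

We call a hyperplane *monotone* if it has a nonnegative normal.

**Lemma 4.1**

Let $\varphi$ be a submodular spline, and let $D$ be a chamber of the arrangement of its monotone hyperplanes. Suppose that $y$, $y+u$, $y+v$ and $y+u+v$ lie in the closure of $D$, and put

$$\partial=\varphi(y+u+v)-\varphi(y+u)-\varphi(y+v)+\varphi(y).$$

(a) Under (L), $\partial\ge0$ if $u_iv_i\ge0$ and $(u_i-u_j)(v_i-v_j)\ge0$ for all $i,j$.

(b) Under (V), $\partial\le0$ if $u,v\ge0$.

(c) Under (S), $\partial=0$ if $u$ and $v$ have disjoint supports.

Proof:

The distributional Hessian of $\varphi$ is a matrix-valued measure. It has density $H$ on the chambers. On the hyperplanes it has density $\sigma\nu\nu^T$ with respect to surface measure, where $\nu$ is the unit normal. A crease inside $D$ has a normal with entries of both signs. By Lemma 2.1 it is therefore convex and oblique.

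Under (L), all these densities on $D$ have nonpositive off-diagonal entries and nonnegative row sums. Such a symmetric matrix is a nonnegative combination of the matrices $e_ie_i^T$ and $(e_i-e_j)(e_i-e_j)^T$. Hence, in case (a), the mixed derivative of $\varphi$ in the directions $u,v$ is a nonnegative measure on $D$.

Under (V) or (S) there are no creases in $D$. We have $u^THv\le0$ in case (b), and $u^THv=0$ in case (c).

If the four points lie in $D$, mollify $\varphi$, integrate the mixed derivative over the parallelogram, and pass to the limit. The general case follows by contracting the parallelogram towards a point of $D$ and using continuity. ∎

Proof of Theorem 2.1 (ii):

The objective $F$ in (2) is submodular. After clearing denominators, it is integer-valued with values of polynomial length.

Consider all pairs consisting of a term $j$ and a monotone hyperplane $\nu^Ty=c$ of $\varphi_j$, with $\nu\ge0$. For each pair, the function

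$$x\mapsto\operatorname{sign}\big(\nu^T(\lambda_jx_{S_j}+p_j)-c\big)\in\{-1,0,1\}$$

is nondecreasing. Call a rectangle easy if all these functions are constant on it. This can be tested at its two extreme corners. Then (A1) holds, and (A2) holds with $m$ equal to twice the number of pairs, or $m=1$ if there are none.

Let $B$ be easy. For each term, the image of $B$ under $x\mapsto\lambda_jx_{S_j}+p_j$ lies in a single face of the monotone arrangement of $\varphi_j$. It thus lies in the closure of one chamber, and Lemma 4.1 applies to every term on $B$.

Assume (L). For $x,y\in B$ put $u=\lfloor(y-x)/2\rfloor$ and $v=\lceil(y-x)/2\rceil$. The numbers $u_i$ and $v_i$ are nondecreasing functions of $y_i-x_i$ that vanish at zero. Hence the hypothesis of (a) holds for $\lambda_ju_{S_j}$ and $\lambda_jv_{S_j}$. Adding over the terms, we see that $F$ satisfies (1) on $B$. It can be minimized there by (F2).

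Assume (V). By (b), $F$ is concave in each variable on $B$. Its minimum is attained at a vertex of $B$ and can be found by (F1).

Assume (S). By (c), $F$ is separable on $B$, so it suffices to minimize it along each of the $n$ edges of $B$ at one vertex. Along an edge, $F$ consists of polynomially many polynomial pieces of bounded degree. The integer minimum of each piece is found by locating the real roots of its derivative between consecutive integers.

In each case (A3) can be implemented in polynomial time, and Theorem 3.1 applies. ∎

## 5. A hard class of quadratic functions

For rationals $0<\theta<1\le C$, let

$$g_{\theta,C}(x,y)=\theta x^2-2xy+Cy^2 .$$

This form is submodular, but its first row is not diagonally dominant. We show that this defect causes hardness, even if $\theta$ is very close to 1 and $C$ is very large.

Boolean choices stored in separate variables cannot give hardness, because of (F1). We store them instead as the binary digits of one integer, in a very skew system of coordinates. A related idea is the observation [8] that every lattice has an obtuse basis. Here the skew coordinates must be built from one fixed form, whose defect may be tiny.

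**Proposition 5.1**

For fixed $\theta$ and $C$, the maximum cut problem on $N$ vertices reduces in polynomial time to NIP$(\{g_{\theta,C},x^2\})$, with all variables in $[0,2^N]$.

Proof:

Suppose that a symmetric matrix $Q$ satisfies

$$Q_{jl}\le0\quad(j\ne l),\qquad Q_{jj}\ge\theta\sum_{l<j}|Q_{jl}|+C\sum_{l>j}|Q_{jl}| . \tag{6}$$

Then $u^TQu$ equals $\sum_{l<j}|Q_{jl}|\,g_{\theta,C}(u_j,u_l)$ plus a nonnegative combination of the $u_j^2$. It is therefore enough to encode the maximum cut problem by a quadratic function whose matrix satisfies (6).

Choose an integer $t\ge2$ and a rational $\eta>0$ such that

$$\theta(1+2/t)+2tC\eta<1. \tag{7}$$

All implied constants below depend only on $\theta,C,t,\eta$.

*Step 1. The variables.* We introduce the variables in $S=N(t+1)$ stages, and order them by stage. The stages form $N$ blocks. Each block consists of one *branching* stage of width $t$, followed by *copying* stages of widths $2t-1,2t-2,\dots,t$.

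A stage of width $k$ introduces $k$ variables $v_0,\dots,v_{k-1}$, each in $[0,2^N]$. We define linear forms $z_s$ by $z_0=0$ and

$$z_s=z_{s-1}+\sum_rv_r\quad\text{(branching)},\qquad z_s=\tfrac12\Big(z_{s-1}+\sum_rv_r\Big)\quad\text{(copying)}.$$

Every variable of the first $s$ stages has a coefficient of at least $2^{-s}$ in $z_s$.

We claim that, if stage $s$ has width $k$, the coefficients of $z_{s-1}$ sum to at most $k+2$. Indeed, a copying stage of width $k$ turns the bound $k+2$ into $k+1$. Thus each block starts with a sum of at most $t+1$. Its branching stage raises this to at most $2t+1=(2t-1)+2$, and the claim follows by induction.

*Step 2. The penalties.* For stage $s$, of width $k$, write $z=z_{s-1}$. Let $h=(k-1)/(2k)$ if the stage is copying, and $h=(k-2)/(2k)$ if it is branching. Define

$$E_s=\sum_{r=0}^{k-1}\Big(v_r-\frac{z+r}{k}+h\Big)^2-\sum_{\rho=0}^{k-1}\Big(h-\frac\rho k\Big)^2+\eta\sum_{r<r'}(v_{r'}-v_r)(v_{r'}-v_r-1).$$

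The last sum is a nonnegative integer at integer points.

Suppose that $z$ is an integer, and let $\rho_r$ be the residue of $z+r$ modulo $k$. The $\rho_r$ run through $0,\dots,k-1$. At $v_r=\lfloor(z+r)/k\rfloor$, the $r$-th square equals $(h-\rho_r/k)^2$.

Now $|h-\rho_r/k|<1/2$, so this value of $v_r$ is the unique integer minimizer of that square, with one exception. In a branching stage with $\rho_r=k-1$ we have $h-\rho_r/k=-1/2$, and the next larger integer is also a minimizer.

Consequently, the first two sums in $E_s$ have a nonnegative difference. This difference vanishes exactly when

$$v_r=\Big\lfloor\frac{z+\beta+r}{k}\Big\rfloor\qquad\text{for all }r, \tag{8}$$

where $\beta=0$ in a copying stage and $\beta\in\{0,1\}$ in a branching stage. At these points $v_{r'}-v_r\in\{0,1\}$ for $r<r'$, so the last sum vanishes too.

The difference of the first two sums is a multiple of $1/(4k^2)$. Thus, for integer $z$, either (8) holds and $E_s=0$, or

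$$E_s\ge\kappa:=\min\{1/(16t^2),\ \eta\}.$$

Under (8), Hermite's identity gives $\sum_rv_r=z+\beta$. Hence $z_s=z$ in a copying stage and $z_s=2z+\beta$ in a branching stage. In particular, $z_s$ is again an integer.

Call a point *good* if all $E_s$ vanish. The good points correspond bijectively to the vectors $(\beta_1,\dots,\beta_N)\in\{0,1\}^N$, and they all respect the bounds $[0,2^N]$. Moreover, $\beta_i$ is the value of the linear form $\sum_rv_r-z_{s-1}$ of the $i$-th branching stage. We denote this form by $\beta_i$ as well.

*Step 3. The objective.* For the given graph put

$$G=-\sum_{\{i,j\}\text{ an edge}}(\beta_i-\beta_j)^2,\qquad F=\sum_{s=1}^S\varepsilon^sE_s+\varepsilon^{S+1}G .$$

The coefficients of the $E_s$ and of $G$, and their values on the rectangle, are bounded in absolute value by $2^{O(N)}$. Take $\varepsilon=2^{-\gamma N}$, with $\gamma$ a sufficiently large integer constant. Then $F$ has polynomial length.

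At a good point, $F=\varepsilon^{S+1}G\le0$. At any other point, let $s$ be the first stage with $E_s\ne0$. Then $z_{s-1}$ is an integer, and

$$F\ge\varepsilon^s\big(\kappa-\varepsilon2^{O(N)}\big)>0 .$$

Thus the minimum points of $F$ are the good points that describe maximum cuts.

*Step 4. Verification of (6).* Let $Q$ be the matrix of the quadratic part of $F$. Let $j$ be a variable of stage $s$, of width $k$, and let $\zeta_l$ be the coefficient of variable $l$ in $z_{s-1}$. Up to errors of at most $\varepsilon2^{O(N)}$, the entries $\varepsilon^{-s}Q_{jl}$ are

- $-\zeta_l/k$, if $l$ belongs to an earlier stage;
- $-\eta$, if $l\ne j$ belongs to the same stage;
- $1+\eta(k-1)$, if $l=j$;
- $0$, if $l$ belongs to a later stage.

Since $\zeta_l\ge2^{-S}$, the entries of the first two kinds are negative for large $\gamma$. By symmetry, all off-diagonal entries of $Q$ are negative.

The right-hand side of the diagonal inequality in (6), divided by $\varepsilon^s$, is at most

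$$\theta\,\frac{k+2}{k}+C\eta(k-1)+\varepsilon2^{O(N)} .$$

As $t\le k<2t$, inequality (7) shows that (6) holds for large $\gamma$. ∎

## 6. The hard cases

We now obtain the terms of Proposition 5.1 from an arbitrary family in case (iii). In all the reductions below, an optimal solution of the new instance yields an optimal solution of the old one.

**Lemma 6.1**

Let Γ′ consist of finitely many local models of members of Γ at rational points. Then NIP(Γ′) reduces in polynomial time to NIP(Γ), on the same rectangle.

Proof:

In each term, replace the local model by the left-hand side of (3) or (4), with $y=\lambda_jx_{S_j}+p_j$. The result is a term of the form allowed in (2), plus an affine function.

The values of the original objective are multiples of $1/D$ for an integer $D$ of polynomial length. A rational $\tau$ of polynomial length makes the total error smaller than $1/(2D)$ on all of $X$. Every minimum point of the new objective then minimizes the original one. ∎

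The next lemma builds a square from a logarithmic number of piecewise linear terms. It is a dual form of Zadeh's network [20], in the version of Disser and Skutella [4].

**Lemma 6.2**

Let $x,y$ be integer variables in $[-U,U]$, with $U\ge2$. Then $(x-y)^2$ is the minimum, over $O(\log U)$ auxiliary integer variables with bounds $O(U)$, of an affine function plus a positive combination of $O(\log U)$ terms $(u-v-c)_+$ with $c\in\mathbf Z$. The expression can be constructed in time polynomial in $\log U$.

Proof:

Put $T_R(d)=\sum_{j=0}^{R-1}(d-j)_+$. We claim that, for integers $x,y$,

$$T_{2R}(x-y)=\min_{u,v\in\mathbf Z}\{T_R(u-v)+R\,A\}, \tag{9}$$

where

$$A=(x-u)_++(v-y)_++(x-v-R)_++(u-y-R+1)_+ .$$

Let $d=x-y$ and $0\le j<R$. Dropping suitable positive parts gives

$$(u-v-j)_++A\ \ge\ \max\{0,\ d-j,\ 2d-2R+1\}=(d-j)_++\big(d-(2R-1-j)\big)_+ .$$

The right-hand sides sum to $T_{2R}(d)$. Equality holds for every $j$ at $(u,v)=(x,y)$ if $d\le R-1$, and at $(u,v)=(y+R-1,\ x-R)$ if $d\ge R$. This proves (9).

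Now let $R$ be the least power of two with $R\ge4U$. Expand $T_R(x-y+2U)$ by repeated use of (9), ending with $T_1(d)=d_+$. The minimizers just exhibited remain of size $O(U)$.

Finally, $T_R(d)=d(d+1)/2$ for integers $0\le d\le R$. Hence $2T_R(x-y+2U)$ differs from $(x-y)^2$ by an affine function. ∎

**Lemma 6.3**

Consider a family of rational quadratic forms with nonpositive off-diagonal entries. Suppose that some member has a positive diagonal entry, some member has a negative off-diagonal entry, and some member has a negative row sum. Then $x^2$ and some $g_{\theta,C}$ can be obtained from the family by identifying variables, fixing variables at zero, and taking positive combinations.

Proof:

The positive diagonal entry gives $x^2$. In a form whose $i$-th row sum is negative, call the $i$-th variable $x$ and identify all the others with $y$. We obtain

$$\alpha x^2-2\beta xy+\gamma y^2,\qquad\text{with }\beta\ge0\text{ and }\alpha<\beta .$$

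If $\beta=0$, then $\alpha<0$, and setting $y=0$ gives $-x^2$. In that case, restrict a form with a negative off-diagonal entry to the two variables concerned, and add a large multiple of $-x^2$. Thus we may assume that $\beta>0$ and $\alpha<\beta$.

Divide by $\beta$, and add suitable nonnegative multiples of $x^2$ and $y^2$. ∎

Proof of Theorem 2.1 (iii):

The pseudopolynomial algorithm is given by (F1). We shall reduce the maximum cut problem on $N$ vertices to NIP(Γ), in polynomial time and with $K=2^{O(N)}$. This proves NP-hardness. It also proves the last assertion, since ETH excludes a $2^{o(N)}$ algorithm for maximum cut, by the sparsification lemma [11] and the standard linear-size reduction.

Any violation of (L), (V) or (S) persists at nearby points of the same chamber or hyperplane. We may therefore take it at a rational point and use Lemma 6.1.

*Case 1: every oblique crease is balanced.* Since (L) fails, some Hessian has a negative row sum.

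If there is no oblique crease, the failure of (V) gives a Hessian with a positive diagonal entry. The failure of (S) gives a Hessian with a negative off-diagonal entry.

If there is an oblique crease, its local model provides all terms $(u-v-c)_+$. Lemma 6.2 then provides $(x-y)^2$, which has both a positive diagonal entry and a negative off-diagonal entry.

In either event, Lemma 6.3 and Proposition 5.1 give the reduction.

*Case 2: some oblique crease is not balanced.* Its local model provides the terms $(\alpha x-\beta y-c)_+$, with fixed coprime positive integers $\alpha\ne\beta$ and arbitrary $c\in\mathbf Z$. Subtracting an affine function, we also obtain $(\beta y-\alpha x+c)_+$. We may thus assume that $\alpha<\beta$.

Giving these terms a weight larger than the range of the rest of the objective enforces any feasible system of constraints

$$\alpha x\le\beta y+c\qquad\text{or}\qquad\alpha x\ge\beta y+c. \tag{10}$$

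Any $\beta$ consecutive integers contain a multiple of $\alpha$. Hence, for integers $u,s,c$,

$$u+c\le s\iff\text{there is }x\in\mathbf Z\text{ with }\ \beta(u+c)\le\alpha x\le\beta s+\beta-1 .$$

So we can enforce difference constraints. We then obtain

$$(u-v-c)_+=\min\{s-v-c:\ s\ge u,\ s\ge v+c\},$$

and Lemma 6.2 provides $(x-y)^2$. Fixing $y=0$ gives $x^2$.

Now take the instance of Proposition 5.1 with $\theta=\alpha/\beta$ and $C=\beta/\alpha$, for which

$$g_{\theta,C}(x,y)=\frac{(\alpha x-\beta y)^2}{\alpha\beta}.$$

Replace each variable $u_j$ by two variables $u_j'\in[0,\alpha2^N]$ and $u_j''\in[0,\beta2^N]$, and use (10) to impose $\alpha u_j''=\beta u_j'$. By coprimality, the solutions are exactly the pairs $(u_j',u_j'')=(\alpha u_j,\beta u_j)$ with $u_j$ an integer in $[0,2^N]$.

The terms $g_{\theta,C}(u_j,u_l)$ and $u_j^2$ become positive multiples of $(u_j'-u_l'')^2$ and $(u_j')^2$, and linear terms remain linear. All of these are available.

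In both cases the auxiliary variables need only bounds of size $2^{O(N)}$. ∎

Proof of Theorem 2.1 (i):

This is the usual argument for finite domains (see, e.g., [3]). If $\varphi$ is not submodular, then by [18] there are a point $p$, indices $i\ne j$ and numbers $s,t>0$ such that

$$\varphi(p+se_i+te_j)+\varphi(p)>\varphi(p+se_i)+\varphi(p+te_j).$$

By continuity we may take $p,s,t$ rational. Subdividing the rectangle into equal squares, we may also assume that $s=t$.

On $\{0,1\}^2$, the term $\varphi(p+s(xe_i+ye_j))$ is then a positive multiple of $xy$ plus an affine function. Thus NIP(Γ) contains the problem of minimizing the sum of $2x_ux_v-x_u-x_v$ over the edges $\{u,v\}$ of a graph, which is the maximum cut problem. ∎

## 7. Convexity and integer convexity

For convex costs the three polynomial cases merge into one, and we obtain the converse of the theorem of Favati and Tardella.

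**Proposition 7.1**

Assume that P ≠ NP, and let Γ be a finite set of convex splines. The following properties are equivalent.

(a) NIP(Γ) can be solved in polynomial time.

(b) For every $\varphi\in\Gamma$, every rational $\lambda>0$ and every rational $p$, the function $x\mapsto\varphi(\lambda x+p)$ is submodular and integrally convex on $\mathbf Z^k$.

Proof:

(b) ⇒ (a): Every term of (2) satisfies (1). Hence so does $F$, and (F2) applies.

(a) ⇒ (b): By Theorem 2.1, Γ is submodular and satisfies (L), (V) or (S). The Hessians are positive semidefinite, so each of (V) and (S) implies (L).

There are no concave creases. A convex crease normal to $e_i$ contributes a positive multiple of $e_ie_i^T$ to the distributional Hessian. The proof of Lemma 4.1 (a) is therefore valid with $D=\mathbf R^k$. As in section 4, this gives (1). ∎

For a quadratic form, translations and dilations change only the weight and the linear part. Theorem 2.1 then takes the following form, in which neither is needed.

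**Proposition 7.2**

Let $\mathcal Q$ be a finite set of rational symmetric matrices. Consider minimizing a linear function plus a positive combination of terms $x_S^TQx_S$, with $Q\in\mathcal Q$, over a bounded discrete rectangle. This problem can be solved in polynomial time in each of the following cases, and it is NP-hard otherwise.

(a) All matrices in $\mathcal Q$ have nonpositive off-diagonal entries and nonnegative row sums.

(b) All matrices in $\mathcal Q$ have only nonpositive entries.

(c) All matrices in $\mathcal Q$ are diagonal.

**Remark 7.1**

Case (a) is the class of Picard and Ratliff [15]. By Proposition 7.2, adding to $(x-y)^2$ any single quadratic form outside this class makes the problem NP-hard.

## 8. Concluding remarks

Within the model (2), and unless P = NP, submodularity is necessary for a polynomial algorithm. Apart from the piecewise separable and piecewise coordinatewise concave cases, integer convexity is necessary too, except across finitely many monotone hyperplanes in each term. Theorem 3.1 shows that such exceptions do no harm.

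The classification assumes continuous costs with polyhedral pieces, and it allows terms to be dilated. Dilations are redundant for positively homogeneous costs. We have not treated general costs on one fixed mesh, pieces with curved boundaries, or restrictions on the way terms share variables, such as those defining the unate functions considered in [5].

Finally, the algorithm of section 3 has a large polynomial running time that depends on $\log M$. We do not know whether this dependence can be removed.

## References

[1] BODIRSKY M., MAMINO M. and VIOLA C.: *Piecewise linear valued CSPs solvable by linear programming relaxation*, arXiv:1912.09298, 2019.

[2] BODIRSKY M., MARTIN B. and MOTTET A.: *Discrete temporal constraint satisfaction problems*, J. ACM 65, 2018.

[3] COHEN D., COOPER M., JEAVONS P. and KROKHIN A.: *A maximal tractable class of soft constraints*, J. Artificial Intelligence Res. 22, pp. 1–22, 2004.

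[4] DISSER Y. and SKUTELLA M.: *The simplex algorithm is NP-mighty*, ACM Trans. Algorithms 15, 2019.

[5] FAVATI P. and TARDELLA F.: *Convexity in nonlinear integer programming*, Ricerca Operativa 53, pp. 3–44, 1990.

[6] FUJISHIGE S. and MUROTA K.: *Notes on L-/M-convex functions and the separation theorems*, Math. Program. 88, pp. 129–146, 2000.

[7] GRÖTSCHEL M., LOVÁSZ L. and SCHRIJVER A.: *Geometric algorithms and combinatorial optimization*, Springer, Berlin, 1988.

[8] GUPTA K., KUMAR M. and RADDUM H.: *Obtuse lattice bases*, preprint, 2020.

[9] HAN S. and GÓMEZ A.: *Convex submodular minimization with indicator variables*, preprint.

[10] HOCHBAUM D. S. and NAOR J.: *Simple and fast algorithms for linear and integer programs with two variables per inequality*, SIAM J. Comput. 23, pp. 1179–1192, 1994.

[11] IMPAGLIAZZO R., PATURI R. and ZANE F.: *Which problems have strongly exponential complexity?*, J. Comput. System Sci. 63, pp. 512–530, 2001.

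[12] LAGARIAS J. C.: *The computational complexity of simultaneous Diophantine approximation problems*, SIAM J. Comput. 14, pp. 196–209, 1985.

[13] LOVÁSZ L.: *Submodular functions and convexity*, in: *Mathematical programming: the state of the art*, Springer, Berlin, pp. 235–257, 1983.

[14] MUROTA K.: *Discrete convex analysis*, SIAM, Philadelphia, 2003.

[15] PICARD J. C. and RATLIFF H. D.: *A cut approach to a class of quadratic integer programming problems*, Networks 10, pp. 363–370, 1980.

[16] SCHRIJVER A.: *A combinatorial algorithm minimizing submodular functions in strongly polynomial time*, J. Combin. Theory Ser. B 80, pp. 346–355, 2000.

[17] THAPPER J. and ŽIVNÝ S.: *The complexity of finite-valued CSPs*, J. ACM 63, 2016.

[18] TOPKIS D. M.: *Minimizing a submodular function on a lattice*, Oper. Res. 26, pp. 305–321, 1978.

[19] ZAMBELLI G.: *Mixed-integer dual network problems are solvable in strongly polynomial time*, arXiv:2611.14045, 2026.

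[20] ZADEH N.: *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Program. 5, pp. 255–266, 1973.
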